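\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\ccert}{c_{\mathrm{cert}}}
\newcommand{\cuniv}{c_{\mathrm{univ}}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\width}{width}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Attribute Exploration near the Information-Theoretic Bound}
\author{Claude}
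\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  In its general form, attribute exploration identifies a closure operator between two
  given ones by asking an expert about implications, and it accepts partial
  counterexamples.  Suppose that a finite number $N$ of closure operators lie between the
  two bounds.  We give a randomized strategy that, for every expert, asks at most
  $\log_2N+O(d\log(d+1))$ questions in expectation, where $d\le\log_2N$ is the
  Vapnik--Chervonenkis dimension of the problem.  No bound on its running time is claimed.
  For every choice of the two bounds, $\log_2N$ questions are necessary in the worst case
  if conclusions are single attributes, and $\Omega(\log N/\log\log\log N)$ if they are
  arbitrary.  A deterministic greedy strategy asks $O(\log N\,(\log\log N)^4)$ questions,
  whereas the usual choice of minimal premises can take $N-1$.  For $n$ attributes and no
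  background knowledge, the optimal worst-case expected number of questions is
  $(2+o(1))\binom{n}{\lfloor n/2\rfloor}$.
\end{abstract}

\section{Introduction}

Attribute exploration~\cite{GW} acquires the implicational theory of a domain from an
expert, who confirms each proposed implication or rejects it with a counterexample.  The
expert's time is the scarce resource in this process, and every question uses some of it,
whatever the answer.

Borchmann~\cite{B12} gave a general form of the algorithm.  Its background knowledge
consists of two closure operators $\ccert$ and $\cuniv$, which bound the unknown one from
below and from above.  Counterexamples may be partial, and any undecided implication may be
asked next.  He gave a sufficient condition for termination, namely that only finitely many
closure operators lie between the bounds.  He also showed that, on a finite attribute set,
asking about minimal premises minimizes the number of \emph{confirmed} implications, as it
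does in the classical case~\cite{GW,Stumme}.  The rejected questions are not controlled by
this result.  Borchmann and Ganter~\cite{BG} later remarked that a similar optimality result
for counterexamples is not to be expected, and named the minimization of expert interactions
as a next step for the abstract theory.

We determine the worst-case total number of questions, for every pair $\ccert,\cuniv$, up to
doubly and triply logarithmic factors.  The answer is given by the number that occurs in the
termination condition.  Let $N<\infty$ be the number of closure operators between the
bounds, and let $d\le\log N$ be the Vapnik--Chervonenkis dimension of their systems of
closed sets.  Logarithms are to base~$2$.  Let $Q$ be the least expected number of questions
that a randomized strategy can guarantee for all experts, and let $Q_1$ be the same number
when conclusions must be single attributes.  We prove
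\[
  \log N\;\le\;Q_1\;\le\;\log N+75\,d\log(d+1)
\]
and
\[
  \Omega\Bigl(\frac{\log N}{\log\log\log N}\Bigr)\;\le\;Q\;\le\;Q_1\;\le\;
  O(\log N\log\log N).
\]
In contrast, the rule of minimal premises can take $N-1$ questions.  The randomized strategy
has to count closure operators, so we also give a deterministic greedy strategy that does
not.  It asks $O(\log N\,(\log\log N)^4)$ questions.  Finally, for $n$ attributes without
background knowledge we obtain the exact asymptotics
\[
  Q=(2+o(1))\binom{n}{\lfloor n/2\rfloor},
\]
and the same for $Q_1$.  All upper bounds use only whether an implication is confirmed.  They
therefore hold however uninformative the counterexamples are.

These results have well known counterparts for other structures.  Fredman~\cite{Fredman}
showed that $n$ items can be sorted with $\log N+2n$ comparisons if $N$ orders are possible.
Linial and Saks~\cite{LS} showed that one of the $N$ ideals of a finite poset can be
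identified with $O(\log N)$ queries.  Hansel~\cite{Hansel} proved that
$\binom{n}{\lfloor n/2\rfloor}+\binom{n}{\lfloor n/2\rfloor+1}$ queries are necessary and
sufficient to identify a monotone Boolean function.  A closure operator consists of one
monotone function for each attribute.  The difficulty is to avoid paying for each of them
separately.  For arbitrary concept classes, the known bounds are roughly the \emph{product}
of $\log N$ and a certificate size~\cite{Heg}.  That size is at least $d$ here, so the
product can be quadratic in $\log N$.  The Horn learner of Angluin, Frazier and
Pitt~\cite{AFP} relies on equivalence queries, which our expert does not answer.  Replacing
them by sampling yields an approximation of the theory~\cite{BHO}.

Several of our tools are borrowed.  Weighted binary search is due to Gilbert and
Moore~\cite{GM}, and we use it as Fredman did.  Querying a random sample and inferring the
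rest is the method of Kane, Lovett, Moran and Zhang~\cite{KLMZ}, and we analyze it backwards
in the manner of Seidel~\cite{Seidel}.  The greedy strategy is in the spirit of Kleitman and
Winston~\cite{KW}.  The count in Section~\ref{sec:free} is a random chain argument of
Lubell's type~\cite{Lubell}, related to the one that Balogh and Wagner~\cite{BW} use for
union-free families.

Section~\ref{sec:prelim} introduces the combinatorial notions.  Section~\ref{sec:cost}
defines the cost of an exploration and proves the lower bounds.  The randomized and the
deterministic strategy follow in Sections~\ref{sec:random} and~\ref{sec:greedy}.  We then
treat the case without background knowledge and close with the questions that remain.

\section{Preliminaries}
\label{sec:prelim}

Let $M$ be a set, not necessarily finite.  A \emph{closure operator} on $M$ is an extensive,
monotone and idempotent map $c$ on the subsets of $M$.  It is determined by the family
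$\im c$ of its closed sets, and the families arising in this way are those that contain $M$
and are closed under intersections.  We write $c\le c'$ if $c(A)\subseteq c'(A)$ for all
$A$, or equivalently if $\im c'\subseteq\im c$.  An implication $A\to B$ \emph{holds} in $c$
if $B\subseteq c(A)$.  We abbreviate $A\to\{m\}$ by $A\to m$, and $A\cup\{m\}$ by $A+m$.

The \emph{width} of a family of sets is the largest size of an antichain in it.  By
Dilworth's theorem~\cite{Dilworth}, a finite family of width $w$ can be partitioned into $w$
chains.

Throughout, we fix closure operators $\ccert\le\cuniv$.  A \emph{candidate} is a closure
operator $c$ with $\ccert\le c\le\cuniv$.  We denote the number of candidates by $N$ and
assume $N\ge2$.

\begin{Definition}
  The members of $\cE:=\im\ccert\setminus\im\cuniv$ are called \emph{doubtful}.  The
  \emph{fiber} of a set $X$ consists of all $Y\in\im\ccert$ with $\cuniv(Y)=\cuniv(X)$.  For
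  $X\in\cE$ and $m\in\cuniv(X)\setminus X$, the family
  \[
    \cU(X,m):=\{Y\in\im\ccert\mid X\subseteq Y,\ m\notin Y\}
  \]
  is called a \emph{region}.  Given a candidate $c$, a region is \emph{occupied} if it
  contains a closed set of $c$, and \emph{vacant} otherwise.
\end{Definition}

The region $\cU(X,m)$ consists of the possible counterexamples to $X\to m$, and it is vacant
exactly if $X\to m$ holds in $c$.  Each of its members $Y$ is doubtful, and
$\cU(Y,m)$ is a region contained in $\cU(X,m)$.  The only member of a fiber that is not
doubtful is its largest one.

\begin{Definition}
  A family $\cT\subseteq\cE$ is \emph{independent} if every $X\in\cT$ has a region
  $\cU(X,m)$ with $\cU(X,m)\cap\cT=\{X\}$.  We denote by $d$ the supremum of the sizes of
  finite independent families.
\end{Definition}

Let $\langle\cT\rangle$ be the family of all intersections of members of
$\cT\cup\im\cuniv$.  It is the family of closed sets of a candidate.  A family
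$\cT\subseteq\cE$ is independent exactly if no $X\in\cT$ lies in
$\langle\cT\setminus\{X\}\rangle$.  So $d$ is the Vapnik--Chervonenkis dimension of the
class of all $\im c$, where $c$ ranges over the candidates.

\begin{Lemma}
  \label{lem:basic}
  \begin{enumerate}[i)]
  \item If $\cT$ is independent, then $\cT$ consists of those doubtful members of
    $\langle\cT\rangle$ that are not intersections of larger members of
    $\langle\cT\rangle$.
  \item If $N$ is finite, there are at most $N$ independent families.  In particular
    $|\cE|<N$ and $1\le d\le\log N$.
  \item If $d$ is finite, then $\cE$ has width at most $d$, a chain of doubtful sets within
    one fiber has at most $d$ members, and a fiber has at most $d^2+1$ members.
  \end{enumerate}
\end{Lemma}
\begin{proof}
  A doubtful member of $\langle\cT\rangle$ outside $\cT$ is an intersection of larger
  members of $\cT\cup\im\cuniv$.  Let $X\in\cT$ and $\cU(X,m)\cap\cT=\{X\}$.  Every member
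  of $\cT\cup\im\cuniv$ that properly contains $X$ contains $m$, and hence so does every
  member of $\langle\cT\rangle$ that properly contains $X$.  This proves~i).

  By~i), different independent families generate different candidates.  Singletons in $\cE$
  and subfamilies of independent families are independent, which gives~ii).

  Antichains in $\cE$ are independent.  So is a chain $X_1\subsetneq\dots\subsetneq X_r$ of
  doubtful sets in one fiber: put $X_{r+1}=\cuniv(X_r)$ and use attributes
  $m_i\in X_{i+1}\setminus X_i$.  By Dilworth's theorem a fiber therefore has at most $d^2$
  doubtful members.
\end{proof}

We call $\cK\subseteq\cE$ \emph{saturated} if there is an attribute $m$ such that
$m\in\cuniv(Y)\setminus Y$ and $\cU(Y,m)\subseteq\cK$ for all $Y\in\cK$.  Regions are
saturated, and we count the empty family as saturated too.  The next lemma will let
different attributes share one budget.

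\begin{Lemma}
  \label{lem:private}
  If $\cK_1,\dots,\cK_s$ are saturated, then
  \[
    \sum_{i=1}^s\width\Bigl(\cK_i\setminus\bigcup_{j\ne i}\cK_j\Bigr)\le d.
  \]
\end{Lemma}
\begin{proof}
  Let $m_i$ be the attribute of $\cK_i$, and let $\cT_i$ be a finite antichain in
  $\cK_i\setminus\bigcup_{j\ne i}\cK_j$.  The $\cT_i$ are pairwise disjoint.  For
  $Y\in\cT_i$, the region $\cU(Y,m_i)$ lies in $\cK_i$, so it misses $\cT_j$ for $j\ne i$.
  It meets the antichain $\cT_i$ only in $Y$.  Hence $\bigcup_i\cT_i$ is independent.
\end{proof}

\section{The Cost of Attribute Exploration}
\label{sec:cost}

We use the partial domain experts of~\cite{B12}, described in terms of the closure operator
that they represent.

\begin{Definition}
  An \emph{expert} for a candidate $c$ is a function on implications.  It confirms $A\to B$
  if this implication holds in $c$.  Otherwise it returns a \emph{counterexample} $(C,D)$
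  with $A\subseteq C$, $B\cap D\ne\emptyset$ and $c(C)\cap D=\emptyset$.

  A candidate $c'$ is \emph{compatible} with a list of answers if all confirmed implications
  hold in $c'$ and $c'(C)\cap D=\emptyset$ for all counterexamples $(C,D)$.  A
  \emph{strategy} chooses each question from the earlier answers and possibly from random
  bits.  It may stop only when a single candidate is compatible.

  The \emph{cost} of a strategy is the supremum, over all candidates and all their experts,
  of the expected number of questions.  We denote by $Q$ the infimum of the costs of all
  strategies, and by $Q_1\ge Q$ the infimum over those that ask only questions $A\to m$.
\end{Definition}

For finite $M$, the strategies below are rules for choosing the next implication in the
general algorithm of~\cite{B12}.  A question $A\to m$ on which all compatible candidates
agree can be skipped, and any other one gives an undecided implication in the sense of that
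algorithm.

For infinite $M$ we allow infinite premises, while~\cite{B12} asks only about finite ones.
This makes no difference to our upper bounds if $N$ is finite and both $\ccert$ and $\cuniv$
are finitary, that is, if each closure is the union of the closures of finite subsets.  In
Sections~\ref{sec:random} and~\ref{sec:greedy} all premises are doubtful sets $X$.  Choose
$m\in\cuniv(X)\setminus X$ and a finite $A_0\subseteq X$ with $m\in\cuniv(A_0)$.  The sets
$\ccert(A)$, for finite $A$ with $A_0\subseteq A\subseteq X$, are doubtful and form a
directed family with union $X$.  As $\cE$ is finite, one of them equals $X$, and the finite
set $A$ can replace the premise $X$.

The rule of minimal premises asks $A\to\cuniv(A)$ for an inclusion-minimal $A$ with
$A=\ccert(A)\ne\cuniv(A)$, where the two operators are updated after each answer.  Its total
cost can be far from optimal.

\begin{Example}
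  Write $[i]=\{1,\dots,i\}$ and let $M=[k]+{*}$.  Let the closed sets of $\cuniv$ be the
  sets $[i]+{*}$ for $0\le i\le k$, and let $\ccert$ have the sets $[i]$ as further closed
  sets.  A candidate is given by an initial segment of the list $[0],\dots,[k]$, so
  $N=k+2$.  Suppose that $c=\ccert$ and that the expert answers with $(A,M\setminus A)$.
  Then the rule of minimal premises asks about $[0],\dots,[k]$ in turn, which takes $N-1$
  questions.  Binary search takes $\lceil\log N\rceil$.
\end{Example}

A counterexample may carry much more than one bit, so the lower bound for $Q$ needs an
argument.  In the next theorem, $N$ and $d$ may be infinite.

\begin{Theorem}
  \label{thm:lower}
  We have $Q\ge d$ and $Q_1\ge\log N$.  If $d$ is finite, then
  \[
    Q\ge\frac{\log N}{\log\bigl(1+\log(d^2+1)\bigr)}.
  \]
\end{Theorem}
\begin{proof}
  Let $\cT$ be finite and independent, let $\im c=\langle\cT\rangle$, and let the expert
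  reject $A\to B$ with $(c(A),M\setminus c(A))$.  By Lemma~\ref{lem:basic}, for each
  $X\in\cT$ the family $\langle\cT\rangle\setminus\{X\}$ consists of the closed sets of a
  candidate.  This candidate stays compatible until a question with $c(A)=X$ is rejected.
  Hence every run has at least $|\cT|$ questions, and $Q\ge d$.

  For the other bounds, suppose that we can choose one expert for each candidate so that
  every question receives at most $a$ different answers from these experts.  Fix the random
  bits of a strategy and any finite number $N'$ of candidates.  Their sequences of answers
  form a prefix code over $a$ letters, so their average length is at least $\log N'/\log a$.
  Averaging over the random bits gives the same bound for the cost.

  For questions $A\to m$, the experts can use the counterexample $(A,\{m\})$.  Then $a=2$,
  and $Q_1\ge\log N$.

  Now let $d$ be finite and consider any question $A\to B$.  If $B\not\subseteq\cuniv(A)$,
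  all experts answer $(A,\{m\})$ for one fixed $m\in B\setminus\cuniv(A)$.  Otherwise the
  sets $\ccert(A\cup S)$ with $S\subseteq B$ lie in the fiber of $A$, which is finite.  So
  we can fix a finite inclusion-minimal $B_0\subseteq B$ with
  $\ccert(A\cup B_0)=\ccert(A\cup B)$.  By minimality, the sets $\ccert(A\cup S)$ with
  $S\subseteq B_0$ are distinct, whence $2^{|B_0|}\le d^2+1$.  The implication $A\to B$
  holds in a candidate $c$ exactly if $B_0\subseteq c(A)$.  If it fails, let the expert
  answer $(A,\{m\})$ for some $m\in B_0\setminus c(A)$.  This gives
  $a\le1+\log(d^2+1)$.
\end{proof}

\section{Choosing Implications at Random}
\label{sec:random}

In this section and the next, $N$ is finite and $c$ denotes the expert's candidate.  Our
strategy rests on three observations.
\begin{enumerate}[1.]
\item Along a chain of regions, the boundary between occupied and vacant ones can be found
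  with two questions more than the information gained.
\item The regions can be partitioned into a number of chains that is polynomial in $d$.
\item If these chains are treated in random order, most of them need no question at all.
  This requires that we find an actual closed set in an occupied region, although the expert
  need not name one.  Lemma~\ref{lem:private} will pay for finding it.
\end{enumerate}

Fix a probability distribution $\pi$ that gives every candidate positive weight.  We keep a
set $V$ of candidates that contains $c$.  Initially it contains all of them.

\begin{Lemma}
  \label{lem:search}
  Let $\cU_1\supseteq\dots\supseteq\cU_r$ be regions.  Let $V_j$ be the set of candidates in
  $V$ for which exactly $j$ of them are occupied.  The index $a$ with $c\in V_a$ can be
  found with at most $2+\log(\pi(V)/\pi(V_a))$ questions of the form $X\to m$.
\end{Lemma}
\begin{proof}
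  This is the construction of~\cite{GM}.  Put $p_j=\pi(V_j)/\pi(V)$.  For $p_j>0$, consider
  the point $\mu_j=p_0+\dots+p_{j-1}+p_j/2$ in $[0,1)$.  These points increase with $j$.
  Comparing $\mu_a$ with a given number thus amounts to deciding whether $a\ge j$ for some
  $j$, that is, whether $\cU_j$ is occupied.  This takes at most one question.  Bisect
  $[0,1)$ until the interval containing $\mu_a$ contains no other point $\mu_j$.  All other
  points are farther than $p_a/2$ from $\mu_a$, so $\lceil\log(2/p_a)\rceil$ bisections
  suffice.
\end{proof}

A \emph{chain search} is an application of this lemma, after which $V$ is replaced by $V_a$.
The logarithms telescope.  Hence any $s$ successive chain searches ask at most
\begin{equation}
  \label{eq:telescope}
  \log\frac1{\pi(c)}+2s
\end{equation}
questions in total.

\begin{Lemma}
  \label{lem:regions}
  Ordered by inclusion, the regions have width at most $(d+1)^7$.
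\end{Lemma}
\begin{proof}
  Put $s=(d+1)(d^2+2)$.  Since $d^4s\le(d+1)^7$, it suffices to refute the existence of an
  antichain of more than $d^4(s-1)$ regions.

  A region $\cU(X,m)$ is determined by its least member $X$ together with $\ccert(X+m)$,
  which is another member of the fiber of $X$.  So each $X$ is the least member of at most
  $d^2$ regions.  By Lemma~\ref{lem:basic}, $\cE$ is a union of $d$ chains, and each of them
  has at most $d$ members in any fiber.  By the pigeonhole principle, the antichain
  therefore contains regions $\cU(X_i,m_i)$, $1\le i\le s$, with
  \[
    X_1\subsetneq\dots\subsetneq X_s\qquad\text{and}\qquad
    \cuniv(X_1)\subsetneq\dots\subsetneq\cuniv(X_s).
  \]
  Divide the indices into $d+1$ blocks of $d^2+2$ consecutive ones, and consider a block
  with last index $j$.  For $i$ in this block, $\ccert(X_j+m_i)$ lies in the fiber of $X_j$.
  So the block contains indices $i<k$ with
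  \begin{equation}
    \label{eq:merge}
    \ccert(X_j+m_i)=\ccert(X_j+m_k).
  \end{equation}
  Some member of $\cU(X_k,m_k)$ lies outside $\cU(X_i,m_i)$.  It contains $X_k+m_i$ and
  omits $m_k$.  Consequently $Y:=\ccert(X_k+m_i)$ omits $m_k$.  As $Y$ is in the fiber of
  $X_k$, it is doubtful, and $\cU(Y,m_k)$ is a region.

  We obtain one such set from each block.  These sets lie in different fibers, and we claim
  that they are independent.  A set $Y'$ from an earlier block has
  $\cuniv(Y')\subsetneq\cuniv(Y)$, so it does not contain $Y$.  A set $Y'$ from a later
  block contains $X_j$.  If it contains $Y$, then it contains $m_i$, and hence $m_k$
  by~\eqref{eq:merge}.  In neither case is $Y'\in\cU(Y,m_k)$.  We have found an independent
  family of size $d+1$, a contradiction.
\end{proof}

Partition the regions into $w\le(d+1)^7$ chains, which we call \emph{bundles}.  Fix also a
linear order on $\cE$ in which every set precedes its proper subsets.  The algorithm keeps a
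family $\cK$ of sets known not to be closed under $c$, and a family $\cZ$ of sets known to
be closed.

\begin{Algorithm}[Randomized Exploration]
  \label{alg:random}
  Start with $\cK=\cZ=\emptyset$ and go through the bundles in uniformly random order.  For
  a bundle $\cU_1\supsetneq\dots\supsetneq\cU_r$, put $\cU_{r+1}=\emptyset$ and do the
  following.
  \begin{enumerate}[i)]
  \item Skip the bundle if $\cU_1\subseteq\cK$.  Skip it also if, for some $1\le a\le r$,
    we have $\cU_{a+1}\subseteq\cK$ and $\cU_a\setminus\cK$ is nonempty with its first
    member in $\cZ$.
  \item Find the number $a$ of occupied regions of the bundle by a chain search.  If $a=0$,
    add $\cU_1$ to $\cK$ and go to the next bundle.
  \item Write $\cU_a=\cU(X,m)$.  For $i=0,1,2,\dots$, let $\cP_i$ be the longest initial
    segment of $\cU_a\setminus\cK$ of width at most $2^i$.  Partition $\cP_i$ into at most
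    $2^i$ chains.  With one chain search for each of them, find all $Y\in\cP_i$ for which
    $\cU(Y,m)$ is occupied.  Stop at the first $i$ for which there is such a $Y$, and let
    $Z$ be the first such set.
  \item Add $Z$ to $\cZ$.  Add to $\cK$ all members of $\cU_{a+1}$ and all members of
    $\cU_a$ that precede $Z$.
  \end{enumerate}
  At the end, return $\im\ccert\setminus\cK$.
\end{Algorithm}

For the analysis it is essential that the state of the algorithm does not depend on the
order in which the earlier bundles were treated.  Let $\beta$ be a bundle with $a$ occupied
regions.  Put $\cA_\beta=\cU_{a+1}$.  If $a\ge1$, let $Z_\beta$ be the first $c$-closed
member of $\cU_a$, and let $\cB_\beta$ consist of the members of $\cU_a$ preceding it.  If
$a=0$, leave $Z_\beta$ undefined and put $\cB_\beta=\emptyset$.  These data depend only on
$\beta$ and $c$.

\begin{Lemma}
  \label{lem:state}
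  \begin{enumerate}[i)]
  \item The families $\cA_\beta$ and $\cB_\beta$ are saturated, and there are at most $d$
    different sets $Z_\beta$.
  \item After the bundles in a set $S$ have been treated or skipped,
    \[
      \cK=\bigcup_{\beta\in S}(\cA_\beta\cup\cB_\beta),\qquad
      \cZ=\{Z_\beta\mid\beta\in S,\ Z_\beta\text{ is defined}\}.
    \]
    A bundle is skipped exactly if including it in $S$ would change neither family.
  \item The algorithm returns $\im c$, and $c$ is then the only compatible candidate.
  \end{enumerate}
\end{Lemma}
\begin{proof}
  The family $\cA_\beta$ is a region or empty.  Let $\cU_a=\cU(X,m)$.  For $Y\in\cU_a$,
  every member of $\cU(Y,m)$ lies in $\cU_a$ and equals or precedes $Y$.  Hence $\cB_\beta$
  is saturated, and $Z_\beta$ is the only $c$-closed member of $\cU(Z_\beta,m)$.  The latter
  shows that the sets $Z_\beta$ form an independent family.  This proves~i).

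  We prove~ii) by induction.  By the induction hypothesis, $\cK$ contains no $c$-closed set
  and $\cZ$ contains only such sets.  If the test in step~i) of the algorithm succeeds, then
  either all regions of $\beta$ are vacant and contained in $\cK$, or $a$ is the number of
  occupied regions and $Z_\beta$ is the first member of $\cU_a\setminus\cK$.  In both cases
  $\cA_\beta\cup\cB_\beta\subseteq\cK$, and $Z_\beta\in\cZ$ if it is defined.  Conversely,
  these conditions make the test succeed.

  Suppose that the bundle is not skipped and $a\ge1$.  If $Y\in\cU_a$ and $\cU(Y,m)$ is
  occupied, then a $c$-closed member of $\cU_a$ equals or precedes $Y$.  So $Z_\beta$ is the
  first member $Y$ of $\cU_a\setminus\cK$ for which $\cU(Y,m)$ is occupied.  The algorithm
  therefore finds $Z=Z_\beta$ and makes the claimed update.  For $a=0$ the update is
  immediate.

  For~iii), let $Y\in\cE$ not be $c$-closed and choose $m\in c(Y)\setminus Y$.  The region
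  $\cU(Y,m)$ is vacant, so it is contained in $\cA_\beta$ for its bundle $\beta$.  Hence
  $\cK=\cE\setminus\im c$ at the end.  A compatible candidate confirms and rejects the same
  questions as $c$.  It would produce the same run and the same output, so it equals $c$.
\end{proof}

\begin{Theorem}
  \label{thm:random}
  Let $N$ be finite and let $\pi$ be a positive probability distribution on the candidates.
  For every candidate $c$ and every expert for $c$, the expected number of questions asked
  by Algorithm~\ref{alg:random} is at most
  \[
    \log\frac1{\pi(c)}+75\,d\log(d+1).
  \]
\end{Theorem}
\begin{proof}
  Let $\beta$ be the $j$-th bundle, and let $\cK$ and $\cZ$ be the families just before it
  is treated.  Put
  \[
    x_j=\width(\cA_\beta\setminus\cK),\qquad y_j=\width(\cB_\beta\setminus\cK).
  \]
  Let $z_j=1$ if $Z_\beta$ is defined and not in $\cZ$, and $z_j=0$ otherwise.  We claim that
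  the number $s_j$ of chain searches spent on $\beta$ satisfies
  \begin{equation}
    \label{eq:cost}
    s_j\le2x_j+4y_j+2z_j.
  \end{equation}
  If the bundle is skipped, then $s_j=0$.  Otherwise $x_j+y_j+z_j\ge1$ by
  Lemma~\ref{lem:state}.  If $a=0$ or step~iii) stops at $i=0$, then $s_j\le2$,
  and~\eqref{eq:cost} follows.  If it stops at $i\ge1$, then
  $s_j\le1+(1+2+\dots+2^i)=2^{i+1}$.  In this case $\cP_{i-1}$ does not contain $Z_\beta$,
  so it is a proper initial segment of $\cU_a\setminus\cK$ and lies in
  $\cB_\beta\setminus\cK$.  One more set raises the width by at most one, so by maximality
  $\cP_{i-1}$ has width exactly $2^{i-1}$.  Hence $s_j\le4y_j$.

  Now condition on the set $S$ of the first $j$ bundles.  Then $\beta$ is uniformly
  distributed on $S$, and by Lemma~\ref{lem:state} the family $\cK$ contains $\cA_\gamma$ for
  all $\gamma\in S\setminus\{\beta\}$.  Lemma~\ref{lem:private} gives
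  \[
    \mathbb E[x_j\mid S]\le\frac1j\sum_{\beta\in S}
    \width\Bigl(\cA_\beta\setminus\bigcup_{\gamma\in S\setminus\{\beta\}}\cA_\gamma\Bigr)
    \le\frac dj.
  \]
  In the same way $\mathbb E[y_j\mid S]\le d/j$.  Moreover $\sum_jz_j\le d$.  Therefore
  \[
    \mathbb E\sum_{j=1}^ws_j\le2d+6d\,(1+\ln w)\le8d+42\,d\ln(d+1).
  \]
  By~\eqref{eq:telescope}, the expected number of questions exceeds $\log(1/\pi(c))$ by at
  most $16d+84\,d\ln(d+1)\le75\,d\log(d+1)$.
\end{proof}

We take $\pi$ uniform and combine this with Theorem~\ref{thm:lower} and $d\le\log N$.

\begin{Corollary}
  \label{cor:main}
  The cost $Q$ is finite if and only if $N$ is finite.  In that case
  \[
    \log N\le Q_1\le\log N+75\,d\log(d+1),
  \]
  and, with absolute constants as $N\to\infty$,
  \[
    \Omega\Bigl(\frac{\log N}{\log\log\log N}\Bigr)\le Q\le O(\log N\log\log N).
  \]
\end{Corollary}

Thus the sufficient condition for termination in~\cite{B12} is also necessary for a uniform
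bound on the number of questions.  Moreover, $Q_1=(1+o(1))\log N$ whenever
$d\log(d+1)=o(\log N)$.

\section{Choosing Implications Deterministically}
\label{sec:greedy}

Algorithm~\ref{alg:random} uses random bits and the weights of sets of candidates.  Both can
be avoided at the price of three more factors $\log\log N$.  The idea is to treat first the
sets whose closedness can be tested with few questions.

Let $k$ be the least integer such that every fiber has fewer than $2^k$ members.  By
Lemma~\ref{lem:basic}, $k=O(\log(d+1))$.  The algorithm works in rounds and improves bounds
$\ell_i\le c\le u_i$, starting from $\ell_0=\ccert$ and $u_0=\cuniv$.  Put
$\cE_i=\im\ell_i\setminus\im u_i$.  In round $i$, a \emph{cover} of $X\in\cE_i$ is a minimal
$\ell_i$-closed set $Y$ with $X\subsetneq Y\subseteq u_i(X)$.  Two different covers of $X$
intersect in $X$.  Regions, fibers and independence continue to refer to $\ccert$ and
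$\cuniv$.

\begin{Algorithm}[Greedy Exploration]
  \label{alg:greedy}
  For $i=0,1,2,\dots$, as long as $\cE_i\ne\emptyset$, carry out the following round.
  \begin{enumerate}[i)]
  \item For every $X\in\cE_i$ with at most $k$ covers, choose one attribute
    $m\in Y\setminus X$ from each cover $Y$.  Let $P$ be the set of all these pairs $(X,m)$.
  \item Let $\cR$ be the family of sets that currently occur in $P$.  For $X\in\cR$, put
    \begin{align*}
      \delta^+(X)&=\min\{\,|\cU(X,m)\cap\cR|\mid(X,m)\in P\,\},\\
      \delta^-(X)&=|\{(Y,m)\in P\mid X\in\cU(Y,m)\}|.
    \end{align*}
    Choose $X\in\cR$ maximizing $\min(\delta^+(X),\delta^-(X))$, and ask $X\to m$ for all
    $(X,m)\in P$.
  \item If some $X\to m$ is confirmed, delete from $P$ all pairs whose set lies in
    $\cU(X,m)$.  Otherwise record $X$ as closed, and delete all pairs $(Y,m)$ with
    $X\in\cU(Y,m)$.  If $P\ne\emptyset$, return to step~ii).
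  \item Let the closed sets of $\ell_{i+1}$ be those closed sets of $\ell_i$ that respect
    the confirmed implications.  Let the closed sets of $u_{i+1}$ be the intersections of
    closed sets of $u_i$ and recorded sets.
  \end{enumerate}
  At the end, return the common value of $\ell_i$ and $u_i$.
\end{Algorithm}

\begin{Lemma}
  \label{lem:rounds}
  We have $\ell_i\le c\le u_i$ in every round, and there are at most $k$ rounds.
\end{Lemma}
\begin{proof}
  Assume $\ell_i\le c\le u_i$, and let $X\in\cE_i$ have at most $k$ covers.  An
  $\ell_i$-closed set between $X$ and $u_i(X)$ either equals $X$ or contains a cover, and
  with it one of the attributes chosen for $X$.  This applies to $c(X)$.  So $X$ is
  $c$-closed if $X\to m$ fails for all chosen attributes.

  A pair $(X,m)$ is deleted in one of two ways.  Either $X$ violates a confirmed
  implication, and then all its pairs are deleted.  Or a recorded set contains $X$ and omits
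  $m$.  By induction over the steps, all recorded sets are therefore $c$-closed, and
  $\ell_{i+1}\le c\le u_{i+1}$.  At the end of the round, either $X$ is not
  $\ell_{i+1}$-closed, or $u_{i+1}(X)$ omits all chosen attributes and hence equals $X$.
  Thus every member of $\cE_{i+1}$ lies in $\cE_i$ and had more than $k$ covers in round $i$.

  We now prove the following by induction on $i\le k$.  \emph{If $X\in\cE_i$ and
    $F\subseteq M\setminus X$ has at most $k-i$ elements, then at least $2^i$ members of the
    fiber of $X$ contain $X$ and are disjoint from $F$.}  For $i=0$, take $X$ itself.  For
  $i\ge1$, the set $X$ had at least $k+1$ covers in round $i-1$.  They lie in the fiber of
  $X$.  They also lie in $\cE_{i-1}$, because a $u_{i-1}$-closed cover would equal
  $u_{i-1}(X)$ and be the only one.  At most $|F|\le k-1$ of the covers meet $F$, so there
  are two, $Y$ and $Y'$, that do not.  Choose $m\in Y\setminus X$; then $m\notin Y'$.  Apply
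  the induction hypothesis to $Y$ and $F$, and to $Y'$ and $F+m$.  The first family obtained
  consists of sets containing $m$ and the second of sets omitting $m$.  Together they have
  at least $2^i$ members.

  Since every fiber has fewer than $2^k$ members, $\cE_k$ is empty.
\end{proof}

\begin{Lemma}
  \label{lem:progress}
  Let $\delta$ be the maximum attained in step~ii).  Then step~iii) deletes at least
  $\delta\ge1$ pairs, and $|\cR|\le64\,\delta\log N/\log(4\delta)$.
\end{Lemma}
\begin{proof}
  The first claim follows from the definitions.  For the second, assign to each $X\in\cR$
  the region of a pair $(X,m)$ that attains $\delta^+(X)$.  Draw an arc from $X$ to every
  other member of $\cR$ in this region.  Subfamilies of $\cR$ that span no arc are
  independent.

  Every $X$ has $\delta^+(X)\le\delta$ or $\delta^-(X)\le\delta$, so it has at most
  $\delta-1$ outgoing or at most $\delta-1$ incoming arcs.  One of these alternatives holds
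  for a family of $v\ge|\cR|/2$ sets.  This family spans at most $v(\delta-1)$ arcs, so at
  least half of its members have at most $4(\delta-1)$ neighbors in it.  Keep only these.

  Put $t=\lfloor|\cR|/(16\delta)\rfloor$.  At least $4\delta t$ sets have been kept, and
  choosing one of them rules out at most $4\delta$, itself included.  So we can choose a
  sequence of $t$ pairwise nonadjacent sets in at least $(4\delta)^t\,t!$ ways.  There are
  thus at least $(4\delta)^t$ independent families, and $t\le\log N/\log(4\delta)$ by
  Lemma~\ref{lem:basic}.  Finally, $\delta\le|\cR|<N$ gives $\log(4\delta)\le3\log N$.
  Hence
  \[
    |\cR|<16\,\delta\,(t+1)\le64\,\delta\log N/\log(4\delta).\qedhere
  \]
\end{proof}

\begin{Theorem}
  \label{thm:greedy}
  Let $N$ be finite.  For every expert, Algorithm~\ref{alg:greedy} identifies the expert's
  candidate with $O(\log N\,(\log\log N)^4)$ questions.  If $M$ is finite and the doubtful
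  sets $X$ are listed together with $\cuniv(X)$, it runs in time polynomial in $|\cE|$ and
  $|M|$.
\end{Theorem}
\begin{proof}
  By Lemma~\ref{lem:rounds}, the algorithm returns $c$.  Any compatible candidate would give
  the same run, so there is no other one.

  Put $\Lambda=64\,k\log N$ and consider one round.  Lemma~\ref{lem:progress} gives
  $|P|\le k|\cR|\le\Lambda\delta/\log(4\delta)$.  If $|P|\ge2^j\Lambda$ with $j\ge1$, then
  $\delta\ge2^j\log(4\delta)$, and so $\delta\ge j2^j$.  Step~ii) is therefore executed at
  most $\Lambda/j+1$ times while $2^j\Lambda\le|P|<2^{j+1}\Lambda$.  Since $|P|<kN$, only
  $j\le\log N$ occurs.  Once $|P|<2\Lambda$, at most $2\Lambda$ executions remain.  In total,
  a round executes step~ii) $O(k\log N\log\log N)$ times.  Each execution asks at most $k$
  questions, there are at most $k$ rounds, and $k=O(\log\log N)$.

  All steps involve only inclusions and intersections among the listed sets, which gives the
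  bound on the running time.
\end{proof}

\section{Exploring without Background Knowledge}
\label{sec:free}

Let now $|M|=n$, let $\ccert$ be the identity, and let $\cuniv(X)=M$ for all $X$.  Then every
closure operator on $M$ is a candidate.  Put $b_n=\binom{n}{\lfloor n/2\rfloor}$, which is of
order $2^n/\sqrt n$.  If $c$ is the identity and the expert answers with $(A,M\setminus A)$,
the rule of minimal premises asks $2^n-1$ questions.  Applying Hansel's theorem to each
attribute separately gives a bound of order $nb_n$.  We shall see that asymptotically all
attributes together cost no more than a single monotone function.

Call a set $X\subsetneq M$ \emph{critical} if it is not the intersection of the $c$-closed
sets properly containing it.  Equivalently, there is an attribute $m\notin X$ with
$m\in c(X+a)$ for all $a\notin X$.  We call such an $m$ a \emph{witness} for $X$.

To \emph{probe} a set $X\subsetneq M$, go through the attributes outside $X$ in a fixed
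order and keep a current attribute $m$, initially the first one.  For each further attribute
$a$, ask $X+m\to a$, and replace $m$ by $a$ if this is confirmed.  Let $m(X)$ be the final
value.  Then ask $X+a\to m(X)$ for all $a\notin X+m(X)$.  A probe takes at most $2n$
questions, and $m(X)$ depends only on $X$ and $c$.

\begin{Lemma}
  \label{lem:witness}
  If $X$ is critical, then $m(X)$ is a witness for $X$.
\end{Lemma}
\begin{proof}
  If $a$ is a witness, then $X+m\to a$ holds.  So the current attribute is a witness as soon
  as a witness has been visited.  It remains one: if $m$ is a witness and $X+m\to a$ holds,
  then $a\in c(X+m)\subseteq c(X+a')$ for all $a'\notin X$.
\end{proof}

We say that a critical set $X$ \emph{excludes} a set $Y$ if $X\subsetneq Y$ and
$m(X)\notin Y$.  After $X$ has been probed, every set that it excludes violates a confirmed
implication.

\begin{Algorithm}[Exploration without Background Knowledge]
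  \label{alg:free}
  \leavevmode
  \begin{enumerate}[i)]
  \item Probe each set $X\subsetneq M$ independently with probability $p=n^{-7/4}$.
  \item Go through all $X\subsetneq M$ by decreasing size.  Let $X^*$ be the intersection of
    the closed sets properly containing $X$, which are known at this point.  If $X^*=X$,
    then $X$ is closed.  If $X$ violates a confirmed implication, it is not closed.
    Otherwise ask $X\to m$ for one $m\in X^*\setminus X$; the set $X$ is closed exactly if
    this is rejected.
  \end{enumerate}
\end{Algorithm}

The last step is correct because $c(X)$ is either $X$ or $X^*$.  Step~ii) asks only about
critical sets that are not excluded by any probed critical set.

\begin{Theorem}
  \label{thm:free}
  For $n\ge3$ attributes and no background knowledge,
  \[
    \binom{n}{\lfloor n/2\rfloor}+\binom{n}{\lfloor n/2\rfloor+1}\le Q\le Q_1\le
    \bigl(2+O(n^{-1/4}\log n)\bigr)\binom{n}{\lfloor n/2\rfloor}.
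  \]
  In particular, both $Q$ and $Q_1$ are $(2+o(1))\,b_n$.
\end{Theorem}
\begin{proof}
  For the lower bound put $h=\lfloor n/2\rfloor$.  Let the closed sets of $c$ be $M$ and all
  sets of size at most $h$.  Let the expert reject with $(A,M\setminus A)$.  Removing one
  closed set of size $h$, or adding one set of size $h+1$, yields another closure operator.
  A rejection of $A\to B$ is compatible with all these operators except the one that removes
  $A$, if $|A|=h$.  A confirmation is compatible with all of them except possibly the one
  that adds $A$, if $|A|=h+1$.  So every run has at least $\binom nh+\binom n{h+1}$
  questions.

  For the upper bound we analyze Algorithm~\ref{alg:free} for large $n$.  Its first step asks
  at most $2np\,2^n=O(n^{-1/4}b_n)$ questions in expectation.

  Put $t=n^{7/4}\ln n$.  A set that is excluded by at least $t$ critical sets is asked about
  in step~ii) with probability at most $(1-p)^t\le1/n$.  Such sets contribute at most
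  $2^n/n=O(n^{-1/2}b_n)$ questions in expectation.  Call a set \emph{central} if its size
  differs from $n/2$ by at most $n^{2/3}$.  By Hoeffding's inequality, at most
  $2^{n+1}\exp(-2n^{1/3})$ sets are not central.  It remains to bound the family $\cF$ of
  central critical sets that are excluded by fewer than $t$ critical sets.

  Take a uniformly random maximal chain of subsets of $M$, and let $\lambda$ be the expected
  number of members of $\cF$ on it.  Then
  \[
    \lambda=\sum_{X\in\cF}\binom{n}{|X|}^{-1}\ge|\cF|/b_n.
  \]
  Condition on a given $X\in\cF$ lying on the chain, and consider two events.
  \begin{enumerate}[(a)]
  \item \emph{The attribute $m(X)$ belongs to a central set on the chain.}  The at least
    $n/2-n^{2/3}$ attributes outside $X$ are added in uniformly random order, and $m(X)$
    would have to be among the first $2n^{2/3}$.  This has probability $O(n^{-1/3})$.
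  \item \emph{The chain contains a central critical set $X'$ that excludes $X$ and has
      $|X\setminus X'|\ge2$.}  There are fewer than $t$ such sets $X'$.  Each has
    $2\le|X\setminus X'|\le2n^{2/3}\le|X|-2$, so it lies on the chain with probability at
    most $1/\binom{|X|}{2}$.  The event therefore has probability
    $O(t/n^2)=O(n^{-1/4}\log n)$.
  \end{enumerate}
  On any chain, at most two members of $\cF$ avoid both events.  Indeed, suppose that
  $X_1\subsetneq X_2\subsetneq X_3$ all do.  As $X_1$ avoids~(a), we have
  $m(X_1)\notin X_3$.  So $X_1$ excludes $X_3$, and~(b) occurs for $X_3$, a contradiction.

  Taking expectations gives $\lambda\le2+O(n^{-1/4}\log n)\,\lambda$.  Hence
  $|\cF|\le(2+O(n^{-1/4}\log n))\,b_n$, which completes the proof.
\end{proof}

Alekseev~\cite{Alekseev} proved that the number $N$ of closure operators on $n$ elements
satisfies $\log N=(1+o(1))\,b_n$.  Since $b_n\le d\le\log N$, we obtain the following.

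\begin{Corollary}
  Without background knowledge, $Q=\log N+(1+o(1))\,d$ as $n\to\infty$.  So the additive
  term in Corollary~\ref{cor:main} cannot be replaced by $o(d)$.
\end{Corollary}

\section{Conclusions}

The worst-case number of questions in general attribute exploration is
$(\log N)^{1+o(1)}$, where $N$ is the finite number of closure operators that the background
knowledge leaves possible.  This holds for every pair of bounds, for experts who give only
partial counterexamples, and also for deterministic strategies.  Without background
knowledge, the optimal expected number is asymptotically Hansel's number for one monotone
function.

Our guarantees concern the total number of questions.  The strategies do not keep the number
of confirmed implications minimal, and we do not claim that they are optimal for each
individual domain.  The general bounds also do not match up to a constant factor.  We do not
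know whether $Q_1\le\log N+O(d)$ always holds, nor whether $Q=\Omega(\log N)$.  It also
remains open whether a deterministic strategy attains the constant $2$ in
Theorem~\ref{thm:free}.

\begin{thebibliography}{99}

\bibitem{Alekseev}
V.~B. Alekseev.
\newblock The number of families of subsets that are closed with respect to intersections
  (in Russian).
\newblock {\em Diskretnaya Matematika}, 1(2):129--136, 1989.

\bibitem{AFP}
Dana Angluin, Michael Frazier, and Leonard Pitt.
\newblock Learning conjunctions of {H}orn clauses.
\newblock {\em Machine Learning}, 9:147--164, 1992.

\bibitem{BW}
J\'ozsef Balogh and Adam~Zsolt Wagner.
\newblock On the number of union-free families.
\newblock arXiv:1601.03659, 2016.

\bibitem{B12}
Daniel Borchmann.
\newblock A general form of attribute exploration.
\newblock arXiv:1202.4824, 2012.

\bibitem{BG}
Daniel Borchmann and Bernhard Ganter.
\newblock Abstract attribute exploration with partial object descriptions.
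\newblock arXiv:1511.06191, 2015.

\bibitem{BHO}
Daniel Borchmann, Tom Hanika, and Sergei Obiedkov.
\newblock Probably approximately correct learning of {H}orn envelopes from queries.
\newblock arXiv:1807.06149, 2018.

\bibitem{Dilworth}
Robert~P. Dilworth.
\newblock A decomposition theorem for partially ordered sets.
\newblock {\em Annals of Mathematics}, 51:161--166, 1950.

\bibitem{Fredman}
Michael~L. Fredman.
\newblock How good is the information theory bound in sorting?
\newblock {\em Theoretical Computer Science}, 1:355--361, 1976.

\bibitem{GW}
Bernhard Ganter and Rudolf Wille.
\newblock {\em Formal Concept Analysis: Mathematical Foundations}.
\newblock Springer, 1999.

\bibitem{GM}
Edgar~N. Gilbert and Edward~F. Moore.
\newblock Variable-length binary encodings.
\newblock {\em Bell System Technical Journal}, 38:933--967, 1959.

\bibitem{Hansel}
Georges Hansel.
\newblock Sur le nombre des fonctions bool\'eennes monotones de $n$ variables.
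\newblock {\em C. R. Acad. Sci. Paris}, 262:1088--1090, 1966.

\bibitem{Heg}
Tibor Heged\H{u}s.
\newblock Generalized teaching dimensions and the query complexity of learning.
\newblock In {\em Proceedings of COLT 1995}, pages 108--117.

\bibitem{KLMZ}
Daniel~M. Kane, Shachar Lovett, Shay Moran, and Jiapeng Zhang.
\newblock Active classification with comparison queries.
\newblock In {\em Proceedings of FOCS 2017}, pages 355--366.

\bibitem{KW}
Daniel~J. Kleitman and Kenneth~J. Winston.
\newblock On the number of graphs without 4-cycles.
\newblock {\em Discrete Mathematics}, 41:167--172, 1982.

\bibitem{LS}
Nathan Linial and Michael Saks.
\newblock Every poset has a central element.
\newblock {\em Journal of Combinatorial Theory, Series A}, 40:195--210, 1985.

\bibitem{Lubell}
David Lubell.
\newblock A short proof of {S}perner's lemma.
\newblock {\em Journal of Combinatorial Theory}, 1:299, 1966.

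\bibitem{Seidel}
Raimund Seidel.
\newblock Backwards analysis of randomized geometric algorithms.
\newblock In {\em New Trends in Discrete and Computational Geometry}, pages 37--67.
  Springer, 1993.

\bibitem{Stumme}
Gerd Stumme.
\newblock Attribute exploration with background implications and exceptions.
\newblock In {\em Data Analysis and Information Systems}, pages 457--469. Springer, 1996.

\end{thebibliography}

\end{document}
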